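# Sensitivity Analysis of Sampled Traffic Equilibria: Spurious Local Optima and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

We study bilevel design with $d$ parameters on a fixed network whose demand consists of $N$ sampled travellers. The objective function and link costs are smooth, the link costs are strongly monotone, and personal route costs have a smooth, positive, rapidly decaying density. The Wardrop equilibria converge to a smooth population equilibrium, but the local optima need not converge to its stationary points.

Suppose that a design would be stationary, subject to a rank condition, for *some* positive rates of diversion between routes, whether or not these are the true rates. If all route cost differences respond to the design, then with probability tending to one every neighbourhood of it contains at least a constant times $N^d$ separate local minima. A converse covers all remaining first-order data outside a null set.

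At a regular population optimum, the exact global optimizer converges only at the rate $N^{-1/3}$. Under a further nonvanishing condition it is, with probability tending to one, a point of nondifferentiability. Logit smoothing with dispersion $(N/\log N)^{1/5}$ gives uniformly consistent gradients and, near a regular optimum, asymptotically better designs than exact global optimization.

*Key words:* traffic equilibrium; sensitivity analysis; bilevel optimization; sampled demand; stochastic user equilibrium

## Introduction

Derivatives of traffic equilibria are computed mainly in order to optimize tolls, capacities, and signal settings. Patriksson (2004) gave exact formulas for directional derivatives, gradients, and subgradients, with descent methods for such problems in view. He also described the gradient as a limit of logit gradients, and remarked that optimal designs tend to lie where no gradient exists. This programme assumes that exact local information leads to good designs.

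We examine that assumption when the demand is a sample, such as a synthetic population or a set of simulated perception errors. The sampled model is a deterministic Wardrop model with many small commodities. We keep the network fixed and let the sample size $N$ grow. Throughout, the data are smooth, link costs are strongly monotone but need not be separable or symmetric, and personal route costs have a positive, rapidly decaying density.

The gradient of the population objective depends on the rates at which travellers divert between routes. Our main result, Theorem 8, shows that the places where local minima of the sampled problem accumulate are governed by *all conceivable* rates. If some positive rates make a design stationary and satisfy a rank condition, and if route cost differences respond to the design, then at least a constant times $N^d$ local minima gather around it. If no positive rates make it stationary, even after a small change in the data, then no minimum enclosed by a higher rim appears nearby. In a three-link example, every toll increase lowers the population's emissions, yet every interval of tolls fills with local minima.

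Global optimization also pays for exactness. At a regular optimum its error is of order $N^{-1/3}$, and we identify the limit law. Under an additional condition, which excludes pure pricing problems, we prove that the optimizer is a point of nondifferentiability with probability tending to one. A logit model with slowly growing dispersion, built on the same sample, reduces the error to $O((\log N/N)^{2/5})$.

Section 1 states the model, and §2 reviews earlier work. Section 3 derives the gradient formulas. The main theorem is proved in §4 and illustrated in §5. Section 6 treats global optima and smoothing, and §7 concludes.

## 1. The Wardrop Conditions for a Sampled Population

The network has $m$ links and finitely many origin-destination (OD) pairs $k$, with demands $\gamma_k>0$ that sum to one. Pair $k$ has a finite route set $\mathcal R_k$, and $\mathcal R$ is the disjoint union of these sets. Route $r$ has the link incidence vector $a_r\in\{0,1\}^m$. Let $\mathcal E$ be the set of pairs $e=\{r,s\}$ of distinct routes serving the same OD pair. We orient each pair once and put $b_e:=a_r-a_s$.

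A traveller has a *type* $z=(k,\xi)$, where $\xi\in\mathbb R^{\mathcal R_k}$ lists personal route costs. At link costs $\tau$, route $r$ costs
$$c_r(\tau,z):=a_r^{\mathrm T}\tau+\xi_r .$$
Under the type distribution $F$, pair $k$ has probability $\gamma_k$, and $\xi$ then has density $\psi_k$. The sample $z_1,\dots,z_N$ is drawn independently from $F$. Each sampled traveller is a commodity with divisible demand $1/N$.

The design $\rho$ ranges over a compact convex set $P\subset\mathbb R^d$ with nonempty interior. The link cost function is $t(\rho,v)$, and the planner has an objective function $\phi(\rho,v)$.

**Assumption A.** *The functions $t$ and $\phi$ are $C^2$ for $\rho$ near $P$ and $v\in\mathbb R^m$. Each $t(\rho,\cdot)$ is strongly monotone with a common modulus $\mu>0$.*

**Assumption B.** *Each $\psi_k$ is positive and $C^3$. It and its derivatives of order at most three are bounded by $Ce^{-|\xi|/C}$.*

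Both assumptions hold from now on. The second covers logit and nondegenerate probit populations. Constants, including those in $O(\cdot)$, are independent of $N$. *With high probability* (w.h.p.) means with probability tending to one as $N\to\infty$.

We compare three concave mean cost functions:
$$\pi_N(\tau):=\frac1N\sum_i\min_r c_r(\tau,z_i),\qquad \pi(\tau):=\mathbb E\min_r c_r(\tau,z),$$
$$\pi_N^\theta(\tau):=-\frac1{\theta N}\sum_i\log\sum_r e^{-\theta c_r(\tau,z_i)}.$$
They define the *sampled*, *population*, and *logit* models. Their superdifferentials $L_N$, $L$, and $L_N^\theta$ are the network loading maps, with values in $[0,1]^m$. The Wardrop conditions and the design objective of the sampled model are
$$v_N\in L_N(\tau_N),\qquad \tau_N=t(\rho,v_N),\qquad \Phi_N(\rho):=\phi(\rho,v_N)+\kappa\,\pi_N(\tau_N). \tag{1}$$
The constant $\kappa$ allows the planner to count the travellers' own costs. The triples $(v,\tau,\Phi)$ and $(v_N^\theta,\tau_N^\theta,\Phi_N^\theta)$ are defined in the same way.

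The *first-order data* at a point $(\rho,v)$ are $D(\rho,v):=(T,B,f,g)$, where
$$T:=\frac{\partial t}{\partial v},\quad B:=\frac{\partial t}{\partial\rho},\quad f:=\nabla_\rho\phi+\kappa B^{\mathrm T}v,\quad g:=\nabla_v\phi+\kappa T^{\mathrm T}v .$$

**Lemma 1 (Stability).** *Replace $\pi_N$ in (1) by any finite concave function $\hat\pi$ whose superdifferential $\hat L$ has values in $[0,1]^m$. Then the equilibrium $\hat v(\rho)$ exists and is unique, and*
$$|\hat v(\rho)-\ell|\le\mu^{-1}|\tau-t(\rho,\ell)|\qquad\text{whenever }\ell\in\hat L(\tau). \tag{2}$$
*Uniformly in $\hat\pi$, the map $\hat v$ is Lipschitz on $P$, and*
$$\hat\Phi(\rho')-\hat\Phi(\rho)=f^{\mathrm T}(\rho'-\rho)+g^{\mathrm T}\big(\hat v(\rho')-\hat v(\rho)\big)+O(|\rho'-\rho|^2), \tag{3}$$
*with $f$ and $g$ evaluated at $(\rho,\hat v(\rho))$.*

**Proof.** Kakutani's theorem gives existence. By concavity, $(\hat v-\ell)^{\mathrm T}(t(\rho,\hat v)-\tau)\le0$. Hence $\mu|\hat v-\ell|^2\le(\hat v-\ell)^{\mathrm T}(\tau-t(\rho,\ell))$, which proves (2) and uniqueness. The choice $\ell=\hat v(\rho')$ gives the Lipschitz property.

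If $\Delta\tau$ is the change in equilibrium link costs, the change in $\hat\pi$ lies between $\hat v(\rho')^{\mathrm T}\Delta\tau$ and $\hat v(\rho)^{\mathrm T}\Delta\tau$. These differ by $O(|\rho'-\rho|^2)$. Taylor expansion of $t$ and $\phi$ gives (3). □

Only travellers who are close to a tie react to a small change. For an ordered route pair $(r,s)$ and a bounded interval $J\subset(0,\infty)$, define the *slab*
$$Q_{rs}(\tau,J):=\{z\mid r\text{ is the only shortest route at }\tau,\ c_s(\tau,z)-c_r(\tau,z)\in J\}.$$
Assumption B and dominated convergence give
$$N\,F\big(Q_{rs}(\tau,J/N)\big)\to w_e(\tau)\,|J|,\qquad e=\{r,s\}, \tag{4}$$
uniformly for bounded $\tau$. The *diversion rate* $w_e(\tau)$ is $\gamma_k$ times the integral of $\psi_k$ over the set where $r$ and $s$ are both shortest, with $\xi_s$ eliminated by the tie. It is positive and continuous.

We use three further facts.

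(F1) The difference $\xi_r-\xi_s$ falls in a given interval of length $\eta$ with probability $O(\eta)$. The differences of two distinct route pairs fall in intervals of lengths $\eta$ and $\eta'$ with probability $O(\eta\eta')$. Indeed, linearly independent forms in $\xi$ have a bounded joint density.

(F2) Almost surely, at most $m$ travellers have tied routes at any one $\tau$. Otherwise a vector of $m+1$ independent differences, each with a density, would lie in the range of one of finitely many $(m+1)\times m$ matrices.

(F3) The population choice probabilities have bounded derivatives up to order three in the route costs, because they are integrals of translates of $\psi_k$ over fixed sets. By (4) and (F1),
$$\nabla L(\tau)=-\Sigma(w(\tau)),\qquad \Sigma(w):=\sum_{e\in\mathcal E}w_e\,b_eb_e^{\mathrm T}.$$

Put $\delta_N:=(\log N/N)^{1/2}$. Let $a(\tau,z)$ be the incidence vector of a shortest route, with ties broken in a fixed order.

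**Lemma 2 (Sampling Errors).** *Fix a cube in $\mathbb R^m$. W.h.p., for all $\tau,\tau'$ in it and all $\ell\in L_N(\tau)$, $\ell'\in L_N(\tau')$,*
$$|\ell-L(\tau)|\le C\delta_N,\qquad |\ell-L(\tau)-\ell'+L(\tau')|\le C\delta_N\big(|\tau-\tau'|^{1/2}+\delta_N\big). \tag{5}$$
*Consequently $\sup_P|v_N-v|\le C\delta_N$ w.h.p., and $\sup_P|\Phi_N-\Phi|\to0$ in probability.*

**Proof.** Take a grid of mesh $1/N$. It has polynomially many points. By (F1), the number of travellers within $C/N$ of a tie at a given grid point is binomial with bounded mean. W.h.p. this number is $O(\log N)$ at every grid point. Passing to the nearest grid point therefore changes $\ell-L(\tau)$ by $O(\delta_N^2)$.

On the grid, (5) follows from Bernstein's inequality and a union bound. The summands $a(\tau,z_i)$ are bounded, and $a(\tau,z_i)-a(\tau',z_i)$ has second moment $O(|\tau-\tau'|)$.

For the flows, apply (2) with $\ell\in L_N(\tau(\rho))$. For the objective, note also that the uniformly Lipschitz functions $\pi_N$ converge to $\pi$ uniformly on cubes, by the law of large numbers. □

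Separable $C^2$ costs with positive derivatives at positive flows, such as the BPR functions, are also covered. Population flows on links that belong to a route are bounded away from zero on $P$. We may thus modify these costs near zero flow and outside $[0,1]$ to satisfy Assumption A, and w.h.p. no sampled equilibrium changes.

## 2. An Overview of Related Analyses

### 2.1. Exact Sensitivity Analysis

Tobin and Friesz (1988) gave a gradient formula under strict complementarity. Patriksson (2004), Josefsson and Patriksson (2007), and Lu (2008) developed the directional theory, and Patriksson and Rockafellar (2002) based a descent method on directional derivatives. Masiha et al. (2026) exhibit networks in which the number of kinks grows linearly with the number of routes, and take this as a reason to use derivative-free methods.

These works concern one given demand. To our knowledge, the limiting location and abundance of local minima for a growing sample have not been determined before. The smooth gradient formulas of §3 are known in substance (Davis 1994, Clark and Watling 2002).

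### 2.2. Sampling and Smoothing

Our population model is the stochastic user equilibrium of Daganzo and Sheffi (1977). Sample average approximation of bilevel problems, as in Shapiro and Xu (2008), draws scenarios and solves one equilibrium for each. Here all draws interact within a single equilibrium.

Cube-root limits go back to Chernoff (1964). We use the general theorem of Kim and Pollard (1990), after a linearization in the manner of Bahadur (1966). Logit smoothing of simulated choices is due to McFadden (1989). Horowitz (1992) showed, for the maximum score estimator, that smoothing can improve the exponent $1/3$ to $2/5$. Section 6 carries these ideas over to equilibrium design.

Lemma 7 is a stopping-set argument of the kind used in stochastic geometry (Zuyev 1999). The arrest of descent by small oscillations is familiar from the "wiggly energies" of Abeyaratne et al. (1996).

## 3. Gradients of the Design Objective

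### 3.1. The Sensitivity Problem

Let $\mathcal D$ be the open set of all data $D=(T,B,f,g)$ with $T+T^{\mathrm T}$ positive definite. Fix $D\in\mathcal D$ and rates $w\ge0$, and write $\Sigma=\Sigma(w)$. A design change $h$ and a loading disturbance $n$ produce cost and flow changes $x$ and $q$ that satisfy
$$x=Bh+Tq,\qquad q=-\Sigma x+n. \tag{6}$$
The matrix $I+T\Sigma$ is invertible. Indeed, $x+T\Sigma x=0$ implies $x^{\mathrm T}\Sigma x+(\Sigma x)^{\mathrm T}T(\Sigma x)=0$, so $\Sigma x=0$ and $x=0$. The same holds with $T^{\mathrm T}$ in place of $T$. Define
$$y:=(I+T^{\mathrm T}\Sigma)^{-1}g,\qquad G(D,w):=f-B^{\mathrm T}\Sigma y,$$
$$\alpha_e:=b_e^{\mathrm T}y,\qquad u_e:=B^{\mathrm T}(I+\Sigma T^{\mathrm T})^{-1}b_e .$$
Solving (6) gives
$$x=(I+T\Sigma)^{-1}(Bh+Tn),\qquad f^{\mathrm T}h+g^{\mathrm T}q=G(D,w)^{\mathrm T}h+y^{\mathrm T}n. \tag{7}$$
In particular, $b_e^{\mathrm T}x=u_e^{\mathrm T}h$ when $n=0$. Direct differentiation gives $\partial(\Sigma y)/\partial w_e=\alpha_e(I+\Sigma T^{\mathrm T})^{-1}b_e$, and therefore
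$$\partial G/\partial w_e=-\alpha_eu_e. \tag{8}$$

Let $\mathcal S$ be the finite family of subspaces spanned by subsets of the vectors $b_e$. For $S\in\mathcal S$ with basis matrix $Z$, put
$$G_S(D):=f-B^{\mathrm T}Z(Z^{\mathrm T}T^{\mathrm T}Z)^{-1}Z^{\mathrm T}g,\qquad G_{\{0\}}(D):=f.$$

### 3.2. The Three Gradients

**Proposition 3 (Gradient Formulas).** *Let $\rho\in\operatorname{int}P$, and evaluate $D$ at the equilibrium of the model in question.*

(a) *$\Phi$ is $C^2$, and $\nabla\Phi(\rho)=G(D,w(\tau(\rho)))$.*

(b) *$\nabla\Phi_N^\theta(\rho)=G(D,w^\theta)$, where $w^\theta_{\{r,s\}}=(\theta/N)\sum_ip_{ir}p_{is}$ and $p_{ir}$ are the logit choice probabilities. Moreover, for $\theta\ge1$,*
$$\sup_P|v_N^\theta-v_N|+\sup_P|\Phi_N^\theta-\Phi_N|\le C\theta^{-1/2}. \tag{9}$$

(c) *If $\Phi_N$ is differentiable at $\rho$, then $\nabla\Phi_N(\rho)=G_S(D)$ for some $S\in\mathcal S$.*

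**Proof.** The two smooth loading maps have the Jacobians $-\Sigma(w(\tau))$ and $-\Sigma(w^\theta)$. The implicit function theorem, (3), and (7) give (a) and the formula in (b).

A traveller's logit mixture is within $\theta^{-1}\log|\mathcal R|$ of least cost at $\tau_N^\theta$, and the Wardrop mixture has least cost at $\tau_N$. Add these two inequalities and average over the sample. The personal costs cancel, leaving
$$\mu|v_N^\theta-v_N|^2\le(\tau_N^\theta-\tau_N)^{\mathrm T}(v_N^\theta-v_N)\le\theta^{-1}\log|\mathcal R|.$$
Because also $|\pi_N^\theta-\pi_N|\le\theta^{-1}\log|\mathcal R|$, we obtain (9).

For (c), fix a direction $h$. Choose $s_j\downarrow0$ such that each traveller has the same shortest routes at all the designs $\rho+s_jh$, and such that the difference quotients of $v_N$ converge to some $q$. Let $S$ be spanned by the differences between each traveller's shortest routes.

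By continuity, these routes are also shortest at $\rho$, and they can carry the flow $v_N(\rho)$. The flow changes thus lie in $S$, and the cost changes are orthogonal to $S$. Hence $q\in S$ and $Bh+Tq\perp S$, so (3) gives $\nabla\Phi_N(\rho)^{\mathrm T}h=G_S(D)^{\mathrm T}h$. Finitely many proper subspaces cannot cover $\mathbb R^d$, so one $S$ works for every $h$. □

## 4. Local Optima of the Sampled Problem

### 4.1. Wells and Possible Stationarity

The function $\Phi_N$ may have flat pieces, whose points are local minimizers for a trivial reason. We count only minima that are enclosed by a higher rim.

**Definition 4 (Well).** A *well* is an open set $W$, with closure in $\operatorname{int}P$, such that $\inf_W\Phi_N<\min_{\partial W}\Phi_N$.

Every well contains a local minimizer. No valid first-order test can reject that point.

**Definition 5 (Possible Stationarity; Responsiveness).** Let $\mathcal Z$ be the set of $D\in\mathcal D$ such that $G(D,w)=0$ for some $w$ with positive entries. Let $\mathcal Z^\circ$ be the subset for which $w$ can be chosen so that, in addition, the vectors $\alpha_eu_e$ span $\mathbb R^d$.

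The population is *responsive* on an open set if none of the functions $\rho\mapsto b_e^{\mathrm T}\tau(\rho)$ is constant on a subset of positive measure.

Responsiveness holds, for example, if the gradients of these functions do not vanish. The sets $\mathcal Z$ and $\mathcal Z^\circ$ depend only on the routes and on $d$.

**Proposition 6 (The Borderline Data).** *The set $\mathcal Z^\circ$ is open, and $\operatorname{cl}\mathcal Z\setminus\mathcal Z^\circ$ has Lebesgue measure zero.*

**Proof.** Openness follows from (8) and the implicit function theorem. For fixed $(T,B,g)$, any $f$ with $D\in\mathcal Z\setminus\mathcal Z^\circ$ is a critical value of $w\mapsto B^{\mathrm T}\Sigma y$. By the theorems of Sard and Fubini, $\mathcal Z\setminus\mathcal Z^\circ$ is null. Finally, $\mathcal Z$ is semialgebraic, so $\operatorname{cl}\mathcal Z\setminus\mathcal Z$ is null. □

### 4.2. The Sample Seen from Its Equilibrium

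Wells arise on the scale $1/N$, while the equilibrium costs fluctuate on a larger scale and depend on every traveller. The next lemma handles this dependence exactly.

Fix designs $\rho^1,\dots,\rho^n$, and put $\tau^j:=\tau_N(\rho^j)$. Let $\mathcal I$ be the set of travellers with more than one shortest route at some $\tau^j$. For a route list $\sigma=(\sigma^1,\dots,\sigma^n)$, define the *cell*
$$\Gamma_\sigma:=\{z\mid\sigma^j\text{ is the only shortest route at }\tau^j,\ j=1,\dots,n\}.$$
Each traveller $i\notin\mathcal I$ belongs to one cell, $\Gamma_{\sigma_i}$.

**Lemma 7 (Conditional Independence).** *The set $\mathcal I$, the types $(z_i)_{i\in\mathcal I}$, and the lists $(\sigma_i)_{i\notin\mathcal I}$ determine $\tau^1,\dots,\tau^n$. Given this information, the remaining types are independent, with laws $F(\cdot\mid\Gamma_{\sigma_i})$.*

**Proof.** Fix possible values of $\mathcal I$ and of the lists. At design $\rho^j$, force each traveller $i\notin\mathcal I$ onto the route $\sigma_i^j$. By Lemma 1, this model has unique equilibrium costs $\hat\tau^j$. They depend only on $(z_i)_{i\in\mathcal I}$, and by uniqueness they do so continuously.

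The fixed values occur if and only if two conditions hold:

(i) each $i\in\mathcal I$ has more than one shortest route at some $\hat\tau^j$;

(ii) each $i\notin\mathcal I$ lies in the cell $\Gamma_{\sigma_i}$ formed with the costs $\hat\tau^j$.

Indeed, if the values occur, the true equilibria solve the forced models, so $\tau^j=\hat\tau^j$. Conversely, under (ii) the forced equilibria are true equilibria, and (i) then identifies $\mathcal I$. For given $(z_i)_{i\in\mathcal I}$, condition (ii) defines a product set. Fubini's theorem completes the proof. □

### 4.3. Main Results

**Theorem 8 (Location and Abundance of Local Minima).** *Let $\bar\rho\in\operatorname{int}P$ and $\bar D:=D(\bar\rho,v(\bar\rho))$.*

(a) *Suppose that $\bar D\in\mathcal Z^\circ$ and that the population is responsive near $\bar\rho$. Then there are a constant $K$ and a ball $O_0$ around $\bar\rho$ with the following property. For every nonempty open $O\subset O_0$ there is $c>0$ such that, w.h.p., the designs $\rho\in O$ satisfying*
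$$\Phi_N(\rho+h/N)\ge\Phi_N(\rho)+1/N\qquad\text{for all }|h|=K \tag{10}$$
*have Lebesgue measure at least $c$, and $O$ contains at least $cN^d$ disjoint wells.*

(b) *Suppose that $\bar D\notin\operatorname{cl}\mathcal Z$. Then some fixed ball around $\bar\rho$ w.h.p. contains no well.*

**Proof.** For (a), we construct a pattern of diversion that creates a well, and then show that the sample displays this pattern at a positive fraction of all nearby designs.

*Step 1: The pattern.* Take $\bar w>0$ as in Definition 5, and form $\Sigma,y,\alpha_e,u_e$ from $\bar D=(T,B,f,g)$ and $\bar w$. For $\varepsilon>0$, put
$$n(x):=\varepsilon\sum_e\alpha_e|b_e^{\mathrm T}x|\,b_e,\qquad M(x):=-\Sigma x+n(x).$$
For $b_e=a_r-a_s$, let $\lambda_{rs}:=\bar w_e-\varepsilon\alpha_e$ and $\lambda_{sr}:=\bar w_e+\varepsilon\alpha_e$. Then, with a sum over ordered pairs,
$$M(x)=\sum_{(r,s)}\lambda_{rs}\big((a_r-a_s)^{\mathrm T}x\big)^+(a_s-a_r). \tag{11}$$

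Choose $\varepsilon$ so small that all $\lambda_{rs}$ are positive and $x\mapsto(I+T\Sigma)^{-1}(Bh+Tn(x))$ is a contraction. Its fixed point $x(h)$ is continuous and positively homogeneous in $h$, and satisfies $x(h)=Bh+TM(x(h))$. Because $G(\bar D,\bar w)=0$, formula (7) gives
$$\Psi(h):=f^{\mathrm T}h+g^{\mathrm T}M(x(h))=\varepsilon\sum_e\alpha_e^2\,|b_e^{\mathrm T}x(h)| .$$
If $\Psi(h)=0$, then $n(x(h))=0$, so $b_e^{\mathrm T}x(h)=u_e^{\mathrm T}h$. It follows that $\alpha_eu_e^{\mathrm T}h=0$ for all $e$, and hence $h=0$. Therefore $\Psi(h)\ge c_0|h|$ for some $c_0>0$.

*Step 2: The pattern creates a well.* Define
$$C_1:=(m+2|\mathcal E|)\sqrt m,\qquad C_2:=C_1+\frac{\|T\|C_1+1}{\mu},\qquad K:=\frac{|g|C_2+2}{c_0}.$$
Choose $R$ larger than $|b_e^{\mathrm T}x(h)|$ for all $e$ and all $|h|=K$. The *slabs of $\rho$* are the sets $Q_{rs}(\tau_N(\rho),J/N)$ with
$$J=\big((j-1)/\lambda_{rs},\ j/\lambda_{rs}\big],\qquad j=1,\dots,\lceil\lambda_{rs}R\rceil .$$
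Their number does not depend on $N$. Let $A_N(\rho)$ be the event that each of them contains exactly one traveller and that no traveller lies in two of them.

Assume $A_N(\rho)$. Let $|h|=K$ and $x=x(h)$, and choose $\ell\in L_N(\tau_N(\rho)+x/N)$. Compare the route choices before and after the cost change $x/N$. By (F2), at most $m$ travellers were tied before it. An untied traveller outside the slabs keeps the same route.

A traveller in an $(r,s)$ slab can only use $r$ or $s$. This traveller moves to $s$ if the cost gap is below $(a_r-a_s)^{\mathrm T}x/N$, and stays on $r$ if it is above. The number of such travellers who move is thus within one of $\lambda_{rs}((a_r-a_s)^{\mathrm T}x)^+$. By (11),
$$|N(\ell-v_N(\rho))-M(x)|\le C_1. \tag{12}$$

The constant $K$ is now fixed. By Lemma 2, we can choose $O_0$ so small that the population is responsive on it and, w.h.p., $D(\rho,v_N(\rho))$ is as close to $\bar D$ as we please for all $\rho\in O_0$. For large $N$, each of the next two expansions then has error at most $1/N$ when $\bar D$ is used.

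First, expand $t$ and use (12) together with $x=Bh+TM(x)$. This gives
$$|t(\rho+h/N,\ell)-\tau_N(\rho)-x/N|\le(\|T\|C_1+1)/N.$$
By (2) and (12), it follows that
$$\big|N\big(v_N(\rho+h/N)-v_N(\rho)\big)-M(x)\big|\le C_2 .$$
Second, (3) gives
$$N\big(\Phi_N(\rho+h/N)-\Phi_N(\rho)\big)\ge\Psi(h)-|g|C_2-1\ge1.$$
Thus, w.h.p., $A_N(\rho)$ implies (10) simultaneously for all $\rho\in O_0$.

*Step 3: The probability of the pattern.* Fix $\rho,\rho'\in O_0$ such that
$$b_e^{\mathrm T}\tau(\rho)\ne b_e^{\mathrm T}\tau(\rho')\qquad\text{for all }e. \tag{13}$$
By responsiveness, almost every pair qualifies. Apply Lemma 7 to these two designs.

At costs $(\tau,\tau')$, the cell $\Gamma_{(r,r)}$ is always nonempty. For distinct routes of one OD pair, $\Gamma_{(r,s)}$ is nonempty exactly when $(a_r-a_s)^{\mathrm T}(\tau'-\tau)>0$. Cells are open, and the densities are positive. By (13), each cell is therefore either empty w.h.p. or has a probability that converges to a positive limit.

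In the latter case, the fraction of the sample in the cell has the same limit. This follows from the law of large numbers and (F1), since only types close to a tie can change cells as the costs converge. By Lemma 7, for any set $Q$ of types determined by the conditioning,
$$\mathbb E\big[\#\{i\notin\mathcal I\mid z_i\in Q\}\,\big|\,\text{conditioning}\big]=(1+o_P(1))\,N F(Q). \tag{14}$$
The same formula holds when we condition at a single design.

By (4) and (14), the conditional mean count in an $(r,s)$ slab of $\rho$ tends to $w_e(\tau(\rho))/\lambda_{rs}$, and similarly for $\rho'$. Each traveller outside $\mathcal I$ has conditional probability $O_P(1/N)$ of lying in a slab.

Different slabs of the same route pair are disjoint w.h.p., by construction and by (13). Slabs of different route pairs intersect in a set of probability $O(N^{-2})$, by (F1). By (14), w.h.p. no traveller outside $\mathcal I$ lies in two slabs. The Poisson limit theorem for independent rare events now shows that the slab counts outside $\mathcal I$ converge jointly to independent Poisson variables with the stated means.

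A member of $\mathcal I$ can lie in a slab of $\rho$ only if it is tied at $\tau_N(\rho')$. For any fixed $\eta>0$, such a traveller is w.h.p. within $\eta$ of a tie at $\tau(\rho')$. If $\eta$ is small, (13) forces this tie to involve a route pair other than that of the slab. Conditioning at $\rho$ alone, (14) and (F1) bound the probability of such a traveller by $O(\eta)+o(1)$. Let $\eta\downarrow0$, and repeat the argument with the designs exchanged. Thus w.h.p. no member of $\mathcal I$ lies in a slab.

We conclude that
$$\mathbb P(A_N(\rho))\to\omega(\rho),\qquad \mathbb P\big(A_N(\rho)\cap A_N(\rho')\big)\to\omega(\rho)\,\omega(\rho'),$$
where $\omega(\rho)>0$ is the product of the numbers $\nu e^{-\nu}$ over the limiting slab means $\nu$.

*Step 4: Counting.* Let $Y_N$ be the measure of $\{\rho\in O\mid A_N(\rho)\text{ holds}\}$. Bounded convergence gives $\mathbb EY_N\to\int_O\omega$ and $\mathbb EY_N^2\to(\int_O\omega)^2$. Hence $Y_N\to\int_O\omega>0$ in probability, which proves the claim about measure.

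Apply this to a ball whose closure lies in $O$. Among its points satisfying (10), choose a maximal set with mutual distances above $2K/N$. The balls of radius $2K/N$ around them cover a set whose measure is bounded below. Their number is thus at least a constant times $N^d$. The open balls of radius $K/N$ around them are disjoint wells. This proves (a).

For (b), choose a ball $O$ around $\bar\rho$ and $\eta>0$ such that $D(\rho,v')\notin\mathcal Z$ whenever $\rho\in O$ and $|v'-v(\rho)|\le2\eta$. W.h.p., $\sup_P|v_N-v|\le\eta$ and every OD pair occurs in the sample. Fix such a sample, and suppose that $O$ contains a well.

By (9), for large $\theta$ the function $\Phi_N^\theta$ has a local minimizer $\rho$ in this well, and $|v_N^\theta(\rho)-v(\rho)|\le2\eta$. Proposition 3(b) gives $G(D(\rho,v_N^\theta(\rho)),w^\theta)=0$ with $w^\theta>0$. This is a contradiction. □

In part (a), the true diversion rates affect how often the pattern occurs, but any positive rates will produce it. In particular, the theorem does not require $\nabla\Phi(\bar\rho)$ to be small.

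**Corollary 9 (Descent in One Parameter Stalls).** *Let $d=1$, and assume the hypotheses of Theorem 8(a). For each $\eta>0$, w.h.p., no continuous path from $\bar\rho$ along which $\Phi_N$ is nonincreasing leaves $(\bar\rho-\eta,\bar\rho+\eta)$.*

**Proof.** W.h.p. there is a well on each side of $\bar\rho$ within this interval. A path that crosses a well must climb from its lowest point to its rim. □

In pure pricing problems $f=0$, because a toll that moves nobody is only a transfer. The hypothesis of Theorem 8(a) then has a simple sufficient condition.

**Corollary 10 (A Test for Pricing Problems).** *If $f=0$ and the vectors $(b_e^{\mathrm T}g)B^{\mathrm T}b_e$ positively span $\mathbb R^d$, then $D\in\mathcal Z^\circ$.*

**Proof.** The map $(s,w)\mapsto G(D,sw)/s$ extends smoothly to $s=0$, where it equals $-\sum_ew_e(b_e^{\mathrm T}g)B^{\mathrm T}b_e$. By positive spanning, this linear map is onto and vanishes at some $w>0$. For small $s>0$, the implicit function theorem gives a positive zero at which the derivative in $w$ is onto. Now use (8). □

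For a single toll, it is enough that one diversion away from the tolled link improves the objective and another worsens it.

## 5. An Illustrative Example

Three parallel links serve one OD pair, and link 1 carries the toll $\rho$. The variables $-\xi_r$ are independent and standard Gumbel. In the population equilibrium, $t_r+\log v_r$ therefore has a common value $\bar c(\rho)$. Table 1 gives the costs, the untolled flows, and their derivatives.

**Table 1. Network Data**

| Link | $t_r(\rho,v_r)$ | $v_r(0)$ | $v_r'(0)$ |
|---|---|---|---|
| 1 | $2+6v_1+\rho$ | $1/3$ | $-1/12$ |
| 2 | $1+9v_2$ | $1/3$ | $1/48$ |
| 3 | $11/3+v_3$ | $1/3$ | $1/16$ |

Differentiation gives $\bar c'>0$, $v_1'<0$, and
$$v_2'=\frac{\bar c'}{9+1/v_2},\qquad v_3'=\frac{\bar c'}{1+1/v_3}.$$
For $\rho\ge0$ we thus have $v_2,v_3\ge1/3$. It follows that $v_2'<v_3'$ and $\tau_1'>\bar c'>\tau_2'>\tau_3'$. The population is responsive near every $\rho\ge0$.

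First let the objective be total cost net of toll payments, so that $\phi=-\rho v_1$ and $\kappa=1$. At $\rho=0$ we have $f=0$, $g=(2,3,1/3)^{\mathrm T}$, and $\Phi'(0)=-1/12$. A small toll is beneficial.

The possible values of $G_S$ are $0$, $1/15$, $-5/21$, and $-14/69$. By Proposition 3(c), no exact derivative at $\rho=0$ approaches the true one. The pairs $\{1,2\}$ and $\{1,3\}$ give the numbers $-1$ and $5/3$ in Corollary 10. By Corollary 9, continuous descent from the untolled network obtains a vanishing share of the available gain.

Next let the objective be the emissions $\phi=2v_1+3v_2+v_3$, with $\kappa=0$. Then $\Phi'=v_2'-v_3'<0$ for all $\rho\ge0$, so the population objective has no stationary point there. Corollary 10 nevertheless applies at every such toll, with the numbers $-1$ and $1$. W.h.p., any given open interval of positive tolls in $P$ contains at least $cN$ disjoint wells, for some $c>0$.

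## 6. Global Optima and Logit Smoothing

Let $\rho_N$ be a measurably chosen global minimizer of $\Phi_N$ on $P$.

**Definition 11 (Regular Optimum).** A design $\rho^*\in\operatorname{int}P$ is a *regular optimum* if it is the unique minimizer of $\Phi$ on $P$, the matrix $H:=\nabla^2\Phi(\rho^*)$ is positive definite, and the vectors $\alpha_eu_e$ span $\mathbb R^d$. These vectors are formed from $D^*:=D(\rho^*,v(\rho^*))$ and the true rates $w^*:=w(\tau(\rho^*))$.

At a regular optimum, $D^*\in\mathcal Z^\circ$. For a responsive population, Theorem 8 then fills a fixed ball around $\rho^*$ with wells. The spanning condition fails for first-best pricing, where all $\alpha_e$ vanish.

**Theorem 12 (The Exact Global Optimum).** *Let $\rho^*$ be a regular optimum.*

(a) *$N^{1/3}(\rho_N-\rho^*)$ converges in distribution to the almost surely unique minimizer $\hat h$ of*
$$\tfrac12h^{\mathrm T}Hh+X(h),\qquad X(h):=\sum_e\alpha_e\sqrt{w_e^*}\;W_e(u_e^{\mathrm T}h),$$
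*where the $W_e$ are independent two-sided standard Brownian motions. Further, $N^{2/3}(\Phi(\rho_N)-\Phi(\rho^*))$ converges in distribution to $\frac12\hat h^{\mathrm T}H\hat h$, which is almost surely positive.*

(b) *If also $G_S(D^*)\ne0$ for every $S\in\mathcal S$, then w.h.p. neither $\Phi_N$ nor $v_N$ is differentiable at $\rho_N$.*

**Proof.** By Lemma 2, $\rho_N\to\rho^*$ in probability.

(a) Put $\Delta_N(\rho):=N^{-1}\sum_ia(\tau(\rho),z_i)-v(\rho)$. By Lemma 2, w.h.p. and uniformly on $P$,
$$v_N-v=L(\tau_N)-L(\tau)+\Delta_N+O(\delta_N^{3/2})=-\Sigma T(v_N-v)+\Delta_N+O(\delta_N^{3/2}),$$
with the population matrices at $\rho$. Concavity and (5) also give
$$\pi_N(\tau_N)=\pi_N(\tau)+v^{\mathrm T}(\tau_N-\tau)+O(\delta_N^2).$$
Combining these relations, we obtain
$$\Phi_N(\rho)=\frac1N\sum_i\chi(\rho,z_i)+O(\delta_N^{3/2}), \tag{15}$$
where
$$\chi(\rho,z):=\phi(\rho,v(\rho))+\kappa\min_rc_r(\tau(\rho),z)+y(\rho)^{\mathrm T}\big(a(\tau(\rho),z)-v(\rho)\big).$$
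The mean of $\chi(\rho,\cdot)$ is $\Phi(\rho)$, and $\delta_N^{3/2}=o(N^{-2/3})$.

Write $\chi_\rho:=\chi(\rho,\cdot)-\chi(\rho^*,\cdot)$. We use the following case of Kim and Pollard (1990, Theorem 1.1). Suppose that $\mathbb E\chi_\rho$ is uniquely minimized at an interior point $\rho^*$ with positive definite Hessian $H$, and that:

(i) the functions $\chi_\rho$ form a uniformly bounded VC-subgraph class;

(ii) $\mathbb E\sup_{|\rho-\rho^*|\le\eta}\chi_\rho^2=O(\eta)$ and $\mathbb E|\chi_\rho-\chi_{\rho'}|=O(|\rho-\rho'|)$;

(iii) as $\eta\downarrow0$, $\eta^{-1}\mathbb E[\chi_{\rho^*+\eta h}\,\chi_{\rho^*+\eta h'}]$ tends to the covariance of a centred Gaussian process $X$ with nondegenerate increments.

Then any consistent sequence that minimizes the sample mean of $\chi_\rho$ up to $o_P(N^{-2/3})$, once centred at $\rho^*$ and multiplied by $N^{1/3}$, converges in distribution to the unique minimizer of $\frac12h^{\mathrm T}Hh+X(h)$.

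For each OD pair, the subgraph of $\chi_\rho$ is a Boolean combination of a bounded number of half-spaces. This gives the VC property. Moreover, uniformly in $z$,
$$\chi_\rho(z)=y(\rho^*)^{\mathrm T}\big(a(\tau(\rho),z)-a(\tau(\rho^*),z)\big)+O(|\rho-\rho^*|).$$
The first term is bounded, and it vanishes unless $z$ is within $O(|\rho-\rho^*|)$ of a tie. The same holds with $\rho'$ in place of $\rho^*$. Together with (F1), this proves (i) and (ii).

In (iii), types close to two ties have probability $O(\eta^2)$ and can be ignored. A switch within the pair $e$ contributes $\pm\alpha_e$. By (4), the limit is the sum of
$$\alpha_e^2w_e^*\min\{|u_e^{\mathrm T}h|,|u_e^{\mathrm T}h'|\}$$
over those $e$ for which $u_e^{\mathrm T}h$ and $u_e^{\mathrm T}h'$ have the same sign. This is the covariance of the stated process. Its increments have variance $\sum_e\alpha_e^2w_e^*|u_e^{\mathrm T}(h-h')|$, which is positive for $h\ne h'$. By (15), the cited theorem applies to $\rho_N$.

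Along a ray from the origin, $X$ is a nondegenerate Brownian motion. The limit objective therefore takes negative values almost surely, so $\hat h\ne0$. Taylor expansion of $\Phi$ completes the proof of (a).

(b) W.h.p., $\rho_N$ is interior and all the vectors $G_S(D(\rho_N,v_N(\rho_N)))$ are nonzero. A gradient at $\rho_N$ would have to vanish, contrary to Proposition 3(c). By (3), differentiability of $v_N$ would imply that of $\Phi_N$. □

The condition in (b) includes $f\ne0$, so it excludes pure pricing. With a single route pair it follows from regularity. In that case $G(D^*,\cdot)$ is strictly monotone and vanishes at $w^*$, and the two values $G_S$ are its limits at $0$ and $\infty$.

We finally show that the same sample yields consistent gradients if the dispersion parameter grows slowly enough.

**Theorem 13 (Consistency of Logit Sensitivity Analysis).** *Let $\theta=\theta_N\to\infty$ with $\theta\log N/N\to0$. Then, w.h.p.,*
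$$\sup_{\operatorname{int}P}|\nabla\Phi_N^\theta-\nabla\Phi|\le C\big(\theta^{-2}+\theta^{1/2}\delta_N\big). \tag{16}$$
*Suppose further that $\rho^*$ is a regular optimum and $\theta=(N/\log N)^{1/5}$. Then there is a fixed ball around $\rho^*$ that w.h.p. contains a stationary point of $\Phi_N^\theta$. W.h.p., every stationary point $\tilde\rho$ in this ball satisfies*
$$|\tilde\rho-\rho^*|\le C(\log N/N)^{2/5}\qquad\text{and}\qquad\Phi(\tilde\rho)<\Phi(\rho_N).$$

**Proof.** Logit choice is least-cost choice after independent Gumbel variables, divided by $\theta$, have been subtracted from the route costs. We may centre these variables, because a common shift changes no choice. By (F3) and Taylor's formula, $\mathbb EL_N^\theta-L$ and its Jacobian are $O(\theta^{-2})$.

The summands of $w^\theta$ satisfy $0\le\theta p_{ir}p_{is}\le\theta e^{-\theta|c_r-c_s|}$. By (F1), their second moments are $O(\theta)$. They are Lipschitz in $\tau$ with constant $O(\theta^2)$. Bernstein's inequality on a grid of mesh $N^{-3}$ therefore gives, w.h.p. and uniformly on a fixed cube,
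$$|L_N^\theta-L|\le C(\theta^{-2}+\delta_N),\qquad\|\nabla L_N^\theta-\nabla L\|\le C(\theta^{-2}+\theta^{1/2}\delta_N).$$
By (2), a bound of the first form also holds for $\sup_P|v_N^\theta-v|$. Since $G$ is a smooth function of $D$ and $\Sigma$, Proposition 3 yields (16).

For the stated $\theta$, the right-hand side of (16) is $O((\log N/N)^{2/5})$. Choose a ball on which $\nabla\Phi(\rho)^{\mathrm T}(\rho-\rho^*)\ge c|\rho-\rho^*|^2$. W.h.p., $\nabla\Phi_N^\theta$ points outwards on its boundary, so $\Phi_N^\theta$ has a local minimizer inside. At any stationary point in the ball, (16) gives the bound on $|\tilde\rho-\rho^*|$. Hence
$$\Phi(\tilde\rho)-\Phi(\rho^*)=O\big((\log N/N)^{4/5}\big)=o(N^{-2/3}).$$
The last claim follows from Theorem 12(a). □

**Remark 14 (The Order of the Limits).** The wells in (10) have depth at least $1/N$. By (9), they survive in the logit model if $\theta/N^2\to\infty$. Letting $\theta\to\infty$ for a fixed sample, as in Patriksson (2004, §4.2), recovers the exact model together with its spurious minima.

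## 7. Conclusions, Extensions, and Further Research

Under Assumptions A and B, exact local optimality for a sampled demand can say little about the population. Apart from borderline data and unresponsive populations, wells accumulate precisely at the designs that some positive diversion rates would make stationary. Enlarging the sample increases their guaranteed number. At a regular optimum, even the exact global solution is asymptotically inferior to the nearby stationary points of a suitably smoothed model.

The results have definite limits. The network is fixed, and the constant $c$ in Theorem 8 may be very small when there are many routes. The wells that we construct have radius of order $1/N$, so a method that takes longer steps or averages gradients may pass over them. For $d\ge2$ we prove that continuous descent is trapped from a positive fraction of starting points. Whether steepest descent stalls from almost every start in the affected region remains open.

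It would also be useful to locate the dispersion, between $N/\log N$ and $N^2$, at which the wells appear. Another question is how to remove the density assumption. When zones are refined without route-specific errors, some ties persist in the population, and the limit model is itself nonsmooth.
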